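\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\LFDc}{\mathrm{LFD}^{\#}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\type}{\mathrm{type}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Counting and Finite Models for LFD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koudijs used Herwig's theorem to prove the finite model property for LFD, the logic of functional dependence of Baltag and van Benthem. His proof does not control how many assignments of each kind the finite team contains. We ask which numbers can be prescribed. Over finite sets of variables, we extend LFD by homogeneous linear comparisons between numbers of assignments, and by congruences on numbers of assignments or of distinct values. Our main result is that a family of types is realised by a finite team exactly when it passes a linear programming test and a divisibility test. It follows that finite satisfiability is \textsc{ExpTime}-complete, and that the sizes of the teams satisfying a formula are given by computable congruence conditions, with finitely many exceptions. We also obtain a dichotomy: adding to LFD any Presburger quantifier on numbers of assignments that is not a Boolean combination of homogeneous comparisons and congruences makes finite satisfiability undecidable, already with three variables. In place of Herwig's theorem we use explicit covers built from finite $p$-groups.
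\end{abstract}

\section{\textbf{Introduction}}

The logic LFD of Baltag and van Benthem \cite{BvB} describes a team, that is, a set of variable assignments, from the point of view of one of its members. It can say that the current values of the variables $X$ settle the value of $y$, or that they settle the truth of a formula. Koudijs \cite{Kou} showed that every satisfiable formula holds in a finite team. He applies Herwig's theorem to a finite piece of a tree model, and proves that the resulting extension is dependence-bisimilar to the whole tree.

A finite team is a database table, and its rows can be counted. Can we ask for a finite model in which, for each value of $x$, exactly a third of the rows satisfy $\varphi$? Can we also ask that each value of $y$ occur with an odd number of values of $z$, or that there be exactly $n$ rows? Numbers cannot in general be adjusted by duplicating values, since this destroys dependencies. Koudijs' proof suggests a different tool: his finite model has many automorphisms, and a group action makes numbers uniform. However, Herwig's theorem says nothing about the order of the group.

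We introduce a logic $\LFDc$ that expresses proportions and congruences of the above kind. Our main result (Theorem~\ref{thm:char}) is that the only obstacles to realising them in a finite team are those found by averaging and by double counting. Consequently finite satisfiability for $\LFDc$ is \textsc{ExpTime}-complete (Theorem~\ref{thm:exp}), and we can determine all sufficiently large sizes of models of a formula (Theorem~\ref{thm:spec}). In the other direction, no further Presburger quantifier on numbers of rows can be added, even to plain LFD, without making finite satisfiability undecidable (Theorem~\ref{thm:dich}).

LFD without counting has been studied further by Gr\"adel and P\"utzst\"uck \cite{GP}, who showed that equality makes it undecidable, and by van Benthem, ten Cate and Koudijs \cite{BCK}, who related it to the guarded fragment GF. The closest work on counting concerns GF. With three variables, GF becomes undecidable on adding functionality statements \cite{Gra}, or local percentage quantifiers in the presence of equality \cite{BOPT}. With two variables, strong forms of Presburger counting are decidable \cite{BOPT,BLPT}. Our positive results allow any finite number of variables together with local dependence atoms. Our comparisons are modelled on the probability formulas of Fagin and Halpern \cite{FH}. Sources for the methods are given where they are used.

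We begin with the language. Throughout, $V$ is a finite set of $k\geq 1$ variables and $\tau$ is a finite relational vocabulary.

\begin{definition}{(\textbf{Syntax})}
Terms and formulas of $\LFDc$ are defined together. For $X\subseteq V$, an \emph{$X$-term} is an expression
\[\ell=\sum_{i}a_i\,\#_X^{Y_i}\varphi_i,\qquad a_i\in\ZZ,\quad X\cup\free(\varphi_i)\subseteq Y_i\subseteq V.\]
It is a \emph{row term} if every $Y_i$ is $V$, and we write $\#_X$ for $\#_X^V$. The formulas are
\[\varphi::=P\mathbf{x}\mid D_Xy\mid\neg\varphi\mid\varphi\wedge\varphi\mid\ell\bowtie 0\mid\ell\equiv_m r.\]
In a \emph{comparison} $\ell\bowtie 0$, the term must be a row term and $\bowtie$ is one of $<,=,>$. In a \emph{congruence} $\ell\equiv_m r$, the term is arbitrary and $0\leq r<m$. Both are called \emph{counting formulas}. The free variables of $P\mathbf{x}$ are those in $\mathbf{x}$. Those of $D_Xy$, and of a counting formula with an $X$-term, are $X$. Boolean connectives take unions.
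\end{definition}

\begin{definition}{(\textbf{Semantics})}
A \emph{dependence model} $\mathbb{M}=(M,A)$ consists of a $\tau$-structure $M$ and a nonempty team $A\subseteq M^V$. It is \emph{finite} if $M$ is, and its \emph{size} is $|A|$. Write $s=_Xt$ if $s$ and $t$ agree on $X$, and $[s]_X$ for the class of $s$ in $A$. We put $s\models P\mathbf{x}$ if $s(\mathbf{x})\in P^M$, and $s\models D_Xy$ if $y$ is constant on $[s]_X$. In a finite model, the value of $\#_X^Y\varphi$ at $s$ is
\[|\{t{\restriction}Y : t\in[s]_X,\ t\models\varphi\}|,\]
and counting formulas are evaluated accordingly.
\end{definition}

The dependence quantifier $\mathbb{D}_X\varphi$ of LFD, which says that $\varphi$ holds throughout $[s]_X$, is the comparison $\#_X\neg\varphi=0$. Its dual is written $\mathbb{E}_X$. So LFD is the fragment with no other counting formulas. The first two requirements mentioned above are $\mathbb{D}_\emptyset(3\#_x\varphi-\#_x\top=0)$ and $\mathbb{D}_\emptyset(\#_y^{yz}\top\equiv_2 1)$, where $\top$ is a valid formula without free variables. As in LFD we have \emph{locality}: assignments that agree on $\free(\varphi)$ agree on $\varphi$.

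\subsection{\textbf{Types and Cells}}

We adapt the types of \cite{BvB}. The \emph{alternatives} of a counting formula are obtained by varying $\bowtie$ in a comparison, or $r$ in a congruence. A \emph{closure} $\Psi$ is a finite set of formulas closed under subformulas and alternatives. For $\Sigma\subseteq\Psi$, let $\cl_\Sigma(X)$ be the least $Z\supseteq X$ such that $D_Yy\in\Sigma$ and $Y\subseteq Z$ imply $y\in Z$.

\begin{definition}{(\textbf{Types})}
A set $\Sigma\subseteq\Psi$ is a \emph{type} if the following hold for formulas in $\Psi$:
\begin{itemize}
\item[(a)] $\neg\psi\in\Sigma$ iff $\psi\notin\Sigma$, and $\psi\wedge\chi\in\Sigma$ iff $\psi,\chi\in\Sigma$;
\item[(b)] $\Sigma$ contains exactly one alternative of each counting formula;
\item[(c)] $D_Xy\in\Sigma$ iff $y\in\cl_\Sigma(X)$.
\end{itemize}
\end{definition}

\begin{definition}{(\textbf{Cells})}
For a type $\Sigma$ and $X\subseteq V$, put
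\[\Sigma|X=(Z,\{\psi\in\Sigma:\free(\psi)\subseteq Z\}),\qquad\text{where }Z=\cl_\Sigma(X).\]
Such a pair $c$ is called a \emph{cell}, more precisely an \emph{$X$-cell}. We write $\var(c)=Z$, and $\psi\in c$ for membership in the second component. Types are identified with $V$-cells.
\end{definition}

If $c=\Sigma|X$ and $Y\subseteq\var(c)$, then the computation of $\cl_\Sigma(Y)$ only uses atoms in $c$. So $\Sigma|Y$ depends only on $c$, and we denote it by $c|Y$. Thus $c$ is a $Y$-cell iff $Y\subseteq\var(c)$ and $c|Y=c$. We order cells by putting $c\leq d$ if $c=d|Y$ for some $Y\subseteq\var(d)$. The types are the maximal cells. The cells below $e$ correspond to the closed subsets of $\var(e)$. As closed sets are closed under intersection, any two cells $c,d\leq e$ have a meet $c\wedge d$.

In a dependence model, $\type(s)=\{\psi\in\Psi:s\models\psi\}$ is a type, and
\begin{equation}\label{eq:loc}
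s=_Xt\quad\text{implies}\quad s=_{\cl_{\type(s)}(X)}t\quad\text{and}\quad\type(s)|X=\type(t)|X.
\end{equation}
The first conclusion holds because each atom used in computing the closure is true at $s$. The second then follows from locality. A model \emph{realises} a family $\MM$ of types if $\MM=\{\type(s):s\in A\}$.

\section{\textbf{Regular Covers}}

We shall first realise the required numbers in a modal structure, in which agreement on $X$ and agreement on $Y$ need not imply agreement on $X\cup Y$. In this section we show how to turn such a structure into a team without disturbing proportions or congruences. The following is a version of the general relational models of \cite{BvB}.

\begin{definition}{(\textbf{Relational Models})}
A \emph{relational model} is a finite nonempty set $W$ of states, with equivalence relations $\sim_X$ for $X\subseteq V$, and with a closure operator $\cl_w$ on $V$ and truth values for the atoms $P\mathbf{x}$ at each $w\in W$, such that:
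\begin{itemize}
\item[(1)] $\sim_\emptyset$ is universal, $\sim_V$ is the identity, and $\sim_Y$ refines $\sim_X$ when $X\subseteq Y$;
\item[(2)] if $w\sim_Xw'$, then $\cl_w(X)=\cl_{w'}(X)$, $w\sim_{\cl_w(X)}w'$, and $w,w'$ agree on all $P\mathbf{x}$ with variables in $X$.
\end{itemize}
We put $w\models D_Xy$ if $y\in\cl_w(X)$. The term $\#_X^Y\varphi$ counts the $\sim_Y$-classes inside $[w]_X$ on which $\varphi$ holds. Locality holds as before.
\end{definition}

\begin{theorem}[\textbf{Regular Covers}]\label{thm:cover}
For every relational model $W$ and every prime $p$, there are a finite dependence model $(M,A)$ and a surjection $\pi:A\to W$ with the following properties.
\begin{itemize}
\item[(i)] $s$ and $\pi(s)$ satisfy the same atoms $P\mathbf{x}$ and $D_Xy$.
\item[(ii)] $\pi$ maps $[s]_X$ onto $[\pi(s)]_X$. All fibres of this restriction have the same size, a power of $p$.
\item[(iii)] If $X\subseteq Y$, then the number of $=_Y$-classes in $[s]_X$ over a given $\sim_Y$-class in $[\pi(s)]_X$ is a power of $p$.
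\end{itemize}
Moreover, each element of $M$ is a value of exactly one variable.
\end{theorem}

By (i) and (ii), $\pi$ is a bisimulation in the sense of \cite{GP,Kou}. To construct it, we take the walks that make up the tree unravelling of $W$, but remember only how often certain subwords occur in them, modulo $p$. This way of producing $p$-groups goes back to Magnus \cite{Mag}; see also \cite{Eil}. Otto \cite{Ott} builds covers from groups with well-behaved subgroup intersections, and Lemma~\ref{lem:support} below resembles the connectivity property of the groups in \cite{ABO}.

An \emph{edge} from $w$ to $w'$ is a triple $b=(w,Z,w')$ with $Z=\cl_w(Z)\neq V$ and $w\sim_Zw'$. Loops are allowed. Its \emph{label} is $\lab(b)=Z$. If $w\sim_Xw'$ and $w\neq w'$, then $(w,\cl_w(X),w')$ is an edge. In particular, there is an edge from each state to every other state.

For any word $u$ in the alphabet of edges, let $\lab(u)$ be the intersection of the labels of its letters, with value $V$ for the empty word. Call $u$ \emph{short} if every contiguous factor $u'$ of $u$ satisfies
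\[|u'|+|\lab(u')|\leq k.\]
Single letters are short. The definition is chosen to make the following true.

\begin{lemma}\label{lem:insert}
Let $u$ be short with $X\subseteq\lab(u)$, and let $b$ be an edge with $X\not\subseteq\lab(b)$. Then inserting $b$ anywhere in $u$ gives a short word.
\end{lemma}
\begin{proof}
A factor that avoids the inserted letter is a factor of $u$. Any other factor arises by inserting $b$ into a possibly empty factor $u'$ of $u$. This increases the length by one, and strictly decreases the label because $X\subseteq\lab(u')$.
\end{proof}

Let $R$ be the free associative $\mathbb{F}_p$-algebra on the edges, modulo the ideal spanned by the words that are not short. The short words form a finite basis of $R$. Words of length greater than $k$ vanish, so the elements with constant term $1$ form a finite $p$-group $U$. Let $U_X$ consist of those elements of $U$ in which only words $u$ with $X\subseteq\lab(u)$ have nonzero coefficient. It is closed under multiplication, hence a subgroup, and
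\[U_\emptyset=U,\qquad U_X\cap U_Y=U_{X\cup Y},\qquad U_V=\{1\}.\]

For a walk $\alpha=b_1\cdots b_n$, put $[\alpha]=(1+b_1)\cdots(1+b_n)\in U$. The coefficient of a short word $u$ in $[\alpha]$ is the number $\binom{\alpha}{u}$ of occurrences of $u$ as a subsequence of $\alpha$, modulo $p$. Let
\[G(w,w')=\{[\alpha]:\alpha\text{ is a walk from }w\text{ to }w'\}.\]
These sets are nonempty, and $G(w,w')G(w',w'')\subseteq G(w,w'')$. So each $G(w,w)$ is a subgroup of $U$. If $g\in G(w,w')$, then $g^{-1}\in G(w',w)$, since $g^{-1}=h(gh)^{-1}$ for any $h\in G(w',w)$.

We refer to the next fact as the \emph{support lemma}. It is the reason why local dependence survives in the cover.

\begin{lemma}\label{lem:support}
If $g\in G(w,w')\cap U_X$, then $w\sim_Xw'$ and $g\in U_{\cl_w(X)}$.
\end{lemma}
\begin{proof}
Write $g=[\alpha]$ with $\alpha$ a walk from $w$ to $w'$, and let $K=[w]_X$. Put $\delta(b)=1$ if the edge $b$ leaves $K$, $\delta(b)=-1$ if it enters $K$, and $\delta(b)=0$ otherwise. If $\delta(b)\neq0$, then $X\not\subseteq\lab(b)$, so every short word containing $b$ has coefficient $0$ in $g$.

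The sum of $\delta$ along $\alpha$ is $0$ if $w'\in K$, and $1$ otherwise. It also equals $\sum_b\delta(b)\binom{\alpha}{b}$, which is divisible by $p$. Hence $w'\in K$.

Now let $u$ be a short word with nonzero coefficient in $g$. Then $X\subseteq\lab(u)$, so each letter of $u$ has both ends in $K$ or both ends outside $K$. Suppose some letter lies outside, and write $u=u_1au_2$ with $a$ the first such letter. For each occurrence of $u$ in $\alpha$, consider the part of $\alpha$ after the occurrence of $u_1$ and before that of $a$. If $u_1$ is empty, this part starts at $w$. It leads from $K$ to the complement of $K$, so $\delta$ sums to $1$ along it. Adding over all occurrences gives
\[\binom{\alpha}{u}=\sum_b\delta(b)\binom{\alpha}{u_1b\,a\,u_2}.\]
When $\delta(b)\neq0$, the word $u_1bau_2$ is short by Lemma~\ref{lem:insert}. So the right side is divisible by $p$, a contradiction.

Thus every letter of $u$ lies in $K$. Its label contains $X$ and is closed at a state of $K$, so it contains $\cl_w(X)$.
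\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Fix $w_0\in W$. To each pair $(w,g)$ with $g\in G(w_0,w)$ we associate the assignment $x\mapsto(x,gU_x)$. Let $A$ be the set of these assignments, and let the domain of $M$ be the set of their values. For two pairs $(w,g)$ and $(w',g')$ we have $g^{-1}g'\in G(w,w')$, and their assignments agree on $X$ iff $g^{-1}g'\in U_X$. By the support lemma, this implies $w\sim_Xw'$. Taking $X=V$ shows that distinct pairs give distinct assignments. So we identify pairs with assignments and put $\pi(w,g)=w$.

For (i), let $P^M$ consist of the tuples $s(\mathbf{x})$ with $\pi(s)\models P\mathbf{x}$. If $s(\mathbf{x})=t(\mathbf{y})$, then $\mathbf{x}=\mathbf{y}$, and $\pi(s),\pi(t)$ agree on $P\mathbf{x}$ by the previous paragraph. So $\pi$ respects these atoms. Next let $Z=\cl_w(X)$. If $y\in Z$, then $(w,g)\models D_Xy$ by the support lemma. If $y\notin Z$, then $b=(w,Z,w)$ is an edge and $1+b\in U_X\setminus U_y$. So $(w,g(1+b))$ refutes $D_Xy$ at $(w,g)$.

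For (ii), let $w\sim_Xw'$. The members of $[(w,g)]_X$ over $w'$ are the pairs $(w',gh)$ with $h\in G(w,w')\cap U_X$. This set is nonempty: it contains $1$ if $w=w'$, and $1+(w,\cl_w(X),w')$ otherwise. It is therefore a right coset of the $p$-group $G(w,w)\cap U_X$, which does not depend on $w'$.

For (iii), choose a state $w$ in the given $\sim_Y$-class. By the computation just made, $[s]_X$ has $|G(w,w)\cap U_X|$ members over $w$, and each $=_Y$-class in question contains $|G(w,w)\cap U_Y|$ of them. The number of classes is the quotient.
\end{proof}

\begin{corollary}[\textbf{Invariance}]\label{cor:inv}
If $p\equiv1$ modulo every modulus occurring in $\varphi\in\LFDc$, then $s\models\varphi$ iff $\pi(s)\models\varphi$.
\end{corollary}
\begin{proof}
By induction on $\varphi$. By (ii), the value of a row term at $s$ is a positive multiple of its value at $\pi(s)$. By (iii), the two values of any term are congruent modulo $p-1$.
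\end{proof}

\section{\textbf{Characterization}}

Fix a closure $\Psi$. Let $q$ be the least common multiple of its moduli, with $q=1$ if there are none. Let $\MM$ be a nonempty family of types that all have the same $\emptyset$-cell $c_0$, called the \emph{root}. In this section, ``cell'' means a cell below some member of $\MM$.

A \emph{vector at} a cell $c$ is a function $v$ on the cells $e\geq c$, with $v(e)\in\ZZ$ if $e$ is a type and $v(e)\in\ZZ/q\ZZ$ otherwise. Informally, $v(e)$ counts classes that are described by $e$. For an $X$-term $\ell=\sum_ia_i\#_X^{Y_i}\varphi_i$ occurring in $\Psi$ and an $X$-cell $d\geq c$, put
\[\ell_d(v)=\sum_ia_i\sum_{\substack{e\geq d\text{ a }Y_i\text{-cell}\\ \varphi_i\in e}}v(e).\]
This is well defined modulo $q$. For a row term it is an integer. In that case it involves only types, so it also makes sense for a real function on $\MM$ in place of $v$.

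A counting formula in $d$ is a \emph{constraint of} $d$ if its term is an $X$-term and $d$ is an $X$-cell. A vector $v$ at $c$ is \emph{balanced} if, for every $d\geq c$,
\begin{align*}
\ell_d(v)&=0&&\text{for each constraint }\ell=0\text{ of }d,\\
\ell_d(v)&\equiv r\,v(d)\pmod m&&\text{for each constraint }\ell\equiv_mr\text{ of }d.
\end{align*}
The balanced vectors at $c$ form an abelian group $B_c$. For $d\geq c$, restriction to the cells above $d$ is a homomorphism $v\mapsto v{\restriction}d$ from $B_c$ to $B_d$. A \emph{unit} at $c$ is a vector $v\in B_c$ with $v(c)=1$. For a vector at the root, write $|v|=\sum_{\Sigma\in\MM}v(\Sigma)$.

\begin{definition}{(\textbf{Counting Type Models})}
The family $\MM$ is a \emph{counting type model} if it satisfies:
\begin{description}
\item[(Frequency)] There is $\mu:\MM\to\mathbb{R}_{>0}$ such that $\ell_d(\mu)\bowtie0$ for every cell $d$ and every constraint $\ell\bowtie0$ of $d$.
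\item[(Divisibility)] There is a unit at every cell.
\end{description}
\end{definition}

The first condition is a linear system with integer coefficients, so $\mu$ can be taken rational. In the second, units may have negative entries, and units at different cells need not be related.

For an example, suppose that all $=_x$-classes are required to be even, all $=_y$-classes odd, and the number of values of $y$ odd. Summing the constraints of the $x$-cells gives $|v|\equiv0\pmod2$ for $v\in B_{c_0}$. Summing those of the $y$-cells gives $|v|\equiv v(c_0)$. So there is no unit at the root. With a third variable $z$, the same contradiction can be placed inside a single $=_z$-class, which is why every cell has to be tested.

\begin{theorem}[\textbf{Representation of Counting Type Models}]\label{thm:char}
A family of types is realised by a finite dependence model iff it is a counting type model. In that case:
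\begin{itemize}
\item[(i)] the size of every finite model realising it is $|v|$ for some unit $v$ at the root;
\item[(ii)] for every unit $v$ at the root and every $m\geq1$, it is realised by a finite model of size congruent to $|v|$ modulo $m$, in which each element is a value of exactly one variable.
\end{itemize}
\end{theorem}

We first prove necessity, together with (i).

\begin{proposition}\label{prop:nec}
If a finite model $(M,A)$ realises $\MM$, then $\MM$ is a counting type model, and $|A|=|v|$ for a unit $v$ at the root.
\end{proposition}
\begin{proof}
By (\ref{eq:loc}), the types have a common root. A \emph{block of kind} $c$ is a class $[s]_{\var(c)}$ with $\type(s)\geq c$. By (\ref{eq:loc}) again, the blocks of kind $c$ partition $\{s:\type(s)\geq c\}$, and the $=_X$-classes are exactly the blocks whose kind is an $X$-cell, each for a unique $X$-cell. If $c\leq d$, then each block of kind $d$ lies in exactly one block of kind $c$.

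For a block $C$ of kind $c$ and $e\geq c$, let $v_C(e)$ be the number of blocks of kind $e$ inside $C$, reduced modulo $q$ unless $e$ is a type. Then $v_C(c)=1$. If $\ell$ is the term of a constraint of $c$, then $\ell_c(v_C)$ is the value of $\ell$ on $C$, exactly for a row term and modulo $q$ in general. So $v_C$ satisfies the balance conditions at $c$ itself. For $d\geq c$ we have $v_C{\restriction}d=\sum_Dv_D$, where $D$ ranges over the blocks of kind $d$ inside $C$. The balance conditions at $d$ are additive, so $v_C$ satisfies them too. Hence $v_C$ is a unit. For the block $A$ of kind $c_0$ we get $|v_A|=|A|$.

Finally, let $\mu(\Sigma)$ be the number of assignments of type $\Sigma$. For a constraint $\ell\bowtie0$ of $d$, the number $\ell_d(\mu)$ is the sum of the values of $\ell$ on the blocks of kind $d$. Each of these values has the required sign.
\end{proof}

For sufficiency, we construct a relational model. We first meet the equations and congruences with possibly negative multiplicities, and then add a large multiple of a positive solution. This strategy is familiar from the theory of designs \cite{GJ,Wil} and from constraint satisfaction \cite{BGWZ}. Here the classes on which the constraints are imposed have to be built along the way.

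Let $\MM$ be a counting type model whose root is not a type. By induction along $\leq$, we construct disjoint finite sets $F_e$ of \emph{faces}, with restriction maps $F_e\to F_c$, $\eta\mapsto\eta|c$, for $c\leq e$. A \emph{boundary for} $e$ is a family $\beta=(\beta_c)_{c<e}$ with $\beta_c\in F_c$ and $\beta_d|c=\beta_c$ whenever $c\leq d<e$. For each boundary $\beta$ for $e$ we shall choose a number $n_e(\beta)\geq1$, and put into $F_e$ that many faces $\eta$ with $\eta|c=\beta_c$ for all $c<e$. We then write $\partial\eta=\beta$. The root has just the empty boundary, and gets one face. A face $\eta\in F_e$ is \emph{above} $\xi\in F_c$ if $c\leq e$ and $\eta|c=\xi$.

Suppose that the sets $F_c$ for $c<e$ have been built. For each $c<e$ and each boundary for $c$, choose a default face with that boundary. Given $d<e$ and $\xi\in F_d$, define a boundary $\iota_d(\xi)$ for $e$ by going upwards through the cells $c<e$. Its $c$-component is $\xi|c$ if $c\leq d$. Otherwise it is the default face for the boundary formed by the components below $c$. Induction on $c$ shows that
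\begin{equation}\label{eq:default}
\text{the $c$-component of $\iota_d(\xi)$ depends only on }\xi|(c\wedge d).
\end{equation}
The existence of $\iota_d$ also shows that, once $F_e$ is built, it has a face above every face in $F_d$.

A function with values in an abelian group is \emph{pushed forward} along a map of finite sets by summing over the fibres. We call the next fact the \emph{marginal lemma}. For product spaces, it is the extension of consistent marginals to a signed measure; compare \cite{AB}.

\begin{lemma}\label{lem:marg}
Let $B$ be an abelian group and let $f_c:F_c\to B$ be given for $c<e$. Suppose that $f_d$ pushes forward to $f_c$ whenever $c\leq d<e$. Then there is a $B$-valued function $f$ on the boundaries for $e$ that pushes forward to each $f_c$ along $\beta\mapsto\beta_c$.
\end{lemma}
\begin{proof}
List the cells strictly below $e$ in an order extending $\leq$, and start with $f=0$. Suppose that the push-forwards of $f$ are correct at all cells listed before $d$. Let $h$ be $f_d$ minus the push-forward of $f$ to $F_d$. Then $h$ pushes forward to $0$ on $F_c$ for all $c<d$.

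Add to $f$ the push-forward of $h$ along $\iota_d$. This makes $f$ correct at $d$. If $c$ is listed before $d$, then $c\wedge d<d$. So by (\ref{eq:default}) the added function pushes forward to $0$ on $F_c$, and $f$ remains correct at $c$.
\end{proof}

\begin{proposition}\label{prop:suff}
Let $\MM$ be a counting type model, $v$ a unit at its root, and $m\geq1$. Then $\MM$ is realised by a relational model $W$ with $|W|\equiv|v|\pmod m$.
\end{proposition}
\begin{proof}
If the root is a type, then it is the only cell and $|v|=1$. We take a single face and go directly to Step~3. Otherwise we choose the numbers $n_e(\beta)$ as follows.

\medskip\noindent\emph{Step 1: cells that are not types.} To each face $\xi\in F_c$ we attach a unit $v_\xi$ at $c$, starting with $v$ at the root. We maintain
\begin{equation}\label{eq:sum}
\sum_{\eta\in F_e\text{ above }\xi}v_\eta=v_\xi{\restriction}e\qquad\text{for }\xi\in F_c\text{ and }c\leq e,\ e\text{ not a type}.
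\end{equation}
Let $e>c_0$ be the next cell to be treated. By (\ref{eq:sum}) for the cells below $e$, the marginal lemma applies to the functions $f_c(\xi)=v_\xi{\restriction}e\in B_e$. Let $f$ be the function it provides, and let $u$ be a unit at $e$.

For a boundary $\beta$, choose $n_e(\beta)\in\{1,\dots,q\}$ congruent to $f(\beta)(e)$ modulo $q$. Attach $u$ to all but one of the faces with boundary $\beta$, and attach $f(\beta)-(n_e(\beta)-1)u$ to the last one. This last vector is a unit too. The attached vectors sum to $f(\beta)$, so (\ref{eq:sum}) holds for $e$.

\medskip\noindent\emph{Step 2: types.} For a face $\xi\in F_d$ from Step~1, and for a boundary $\beta$ for a type $\Sigma$, put
\[\nu(\xi)=\prod_{c\leq d}\frac1{n_c(\partial(\xi|c))},\qquad\nu(\beta)=\prod_{c<\Sigma}\frac1{n_c(\partial\beta_c)}.\]
Choose the components of a boundary for $\Sigma$ one at a time, in any order extending $\leq$, each uniformly among the faces whose boundary is given by the earlier choices. The probability of obtaining $\beta$ is $\nu(\beta)$. Using an order that starts with the cells $\leq d$, we see that
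\[\sum_{\beta\,:\,\beta_d=\xi}\nu(\beta)=\nu(\xi)\qquad(d<\Sigma,\ \xi\in F_d).\]
Note that the right side does not depend on $\Sigma$.

By (\ref{eq:sum}), the marginal lemma applies to the integer functions $\xi\mapsto v_\xi(\Sigma)$. Let $f_\Sigma$ be the result. Take a rational $\mu$ as in (Frequency) and put
\[n_\Sigma(\beta)=f_\Sigma(\beta)+N\mu(\Sigma)\nu(\beta).\]
Here $N$ is a large integer for which all the numbers $N\mu(\Sigma)\nu(\beta)$ are integer multiples of $qm$. In particular, we take it large enough that all $n_\Sigma(\beta)$ are positive.

Let $\xi\in F_c$, where $c$ is not a type. For every type $\Sigma>c$,
\begin{equation}\label{eq:count}
|\{\eta\in F_\Sigma:\eta\text{ is above }\xi\}|=v_\xi(\Sigma)+N\nu(\xi)\mu(\Sigma).
\end{equation}
Moreover, for every cell $e\geq c$,
\begin{equation}\label{eq:countmod}
|\{\eta\in F_e:\eta\text{ is above }\xi\}|\equiv v_\xi(e)\pmod q.
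\end{equation}
For types this follows from (\ref{eq:count}). For other cells, evaluate (\ref{eq:sum}) at the coordinate $e$.

\medskip\noindent\emph{Step 3: the model.} Let $W=\bigcup_{\Sigma\in\MM}F_\Sigma$. By (\ref{eq:count}) at the root, or trivially in the one-face case, $|W|\equiv|v|\pmod m$. For $w\in F_\Sigma$, put $\cl_w=\cl_\Sigma$, make $P\mathbf{x}$ true iff it belongs to $\Sigma$, and write $w|X$ for the face $w|(\Sigma|X)$. Define $w\sim_Xw'$ iff $w|X=w'|X$. Related states have the same $X$-cell, and $w|X=w|\cl_w(X)$, so this is a relational model. Its $\sim_Y$-classes correspond bijectively to the faces of the $Y$-cells: the class of a face consists of the states above it, and is nonempty.

It remains to prove the \emph{truth lemma}: for $w\in F_\Sigma$ and $\psi\in\Psi$, we have $w\models\psi$ iff $\psi\in\Sigma$. We use induction on $\psi$. Atoms and Boolean connectives are immediate. For a counting formula with $X$-term $\ell$, it suffices to show that the alternative belonging to $\Sigma$ is true at $w$. This alternative is a constraint of $c=\Sigma|X$. Let $\xi=w|X$. By the induction hypothesis, the value of $\ell$ at $w$ is obtained by applying $\ell_c$ to the numbers of faces above $\xi$.

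If $c$ is a type, this value is $\ell_c(u)$ for the unique unit $u$ at $c$. So a congruence holds by (Divisibility). A comparison holds because $\ell_c(\mu)=\mu(c)\ell_c(u)$.

If $c$ is not a type, a congruence holds by (\ref{eq:countmod}), as $v_\xi$ is a unit. For a comparison, (\ref{eq:count}) shows that the value of $\ell$ is
\[\ell_c(v_\xi)+N\nu(\xi)\,\ell_c(\mu).\]
For an equation, both summands vanish. For a strict inequality, the second summand has the required sign. It dominates the first once $N$ is large enough, since the finitely many faces $\xi$ and vectors $v_\xi$ were fixed before $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Necessity and (i) are Proposition~\ref{prop:nec}. For sufficiency and (ii), take $W$ from Proposition~\ref{prop:suff}. By Dirichlet's theorem there is a prime $p\equiv1\pmod{qm}$. The cover from Theorem~\ref{thm:cover} realises $\MM$ by Corollary~\ref{cor:inv}, and its size is $|W|$ times a power of $p$.
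\end{proof}

\section{\textbf{Finite Models}}

We now draw the consequences. In the finite satisfiability problem, the input consists of $V$ and a formula $\varphi$. Numbers are written in binary, and repeated subformulas may be shared.

\begin{theorem}[\textbf{Finite Satisfiability}]\label{thm:exp}
Finite satisfiability for $\LFDc$ is \textsc{ExpTime}-complete.
\end{theorem}
\begin{proof}
Satisfiability for LFD is \textsc{ExpTime}-hard \cite{BCK} and coincides with finite satisfiability \cite{Kou}. This gives the lower bound.

For the upper bound, let $\Psi$ be the least closure containing $\varphi$. A type is specified by a truth value, a sign or a residue for each subformula of $\varphi$. So there are $2^{O(|\varphi|)}$ types, each with at most $2^k$ cells below it. For each possible root, start with the family $\MM$ of all types with that root. The \emph{weak system} of $\MM$ is (Frequency) with every strict inequality, including $\mu(\Sigma)>0$, made non-strict. Apply the following rules for as long as possible.
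\begin{itemize}
\item Delete $\Sigma$ if $\mu(\Sigma)=0$ in every solution of the weak system.
\item Delete all types above $d$ if some strict constraint of $d$ holds in no solution of the weak system.
\item Delete all types above $d$ if there is no unit at $d$.
\end{itemize}
Each test is a linear program or a system of linear equations over $\ZZ$, of exponential size. Both kinds of problem are solvable in polynomial time \cite{Sch}. So the procedure takes exponential time.

Suppose that $\mathfrak{N}\subseteq\MM$ is a counting type model. Extend its frequency function and its units by zero. If $d$ is not a cell of $\mathfrak{N}$, then no cell above $d$ is either. So the extensions are a solution of the weak system of $\MM$ and units for $\MM$, respectively. They show that no member of $\mathfrak{N}$ is ever deleted.

Conversely, a nonempty final family satisfies (Divisibility). It also satisfies (Frequency), as we see by adding up the solutions that block the first two rules. It is therefore the largest counting type model with the given root. By Theorem~\ref{thm:char}, $\varphi$ has a finite model iff it belongs to a type in some final family.
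\end{proof}

Formulas without congruences also have a probabilistic reading. A \emph{weighted model} is a dependence model with a countable team and a strictly positive probability distribution on it. Here $\#_X\varphi$ denotes the total weight of the members of $[s]_X$ that satisfy $\varphi$. Comparisons then speak about probabilities conditional on the current values of $X$.

\begin{corollary}[\textbf{Finite Model Property}]\label{cor:fmp}
If a formula of $\LFDc$ without congruences has a weighted model, then it has a finite model in the counting semantics.
\end{corollary}
\begin{proof}
Let $\MM$ be the family of types realised in the weighted model, and let $\mu(\Sigma)$ be the total weight of the assignments of type $\Sigma$. (Frequency) follows as in Proposition~\ref{prop:nec}, the sums being absolutely convergent. Since $q=1$, the zero vector is a unit at every cell that is not a type. At a type $c$, the vector $u$ with $u(c)=1$ is balanced because $\ell_c(\mu)=\mu(c)\ell_c(u)$. Now apply Theorem~\ref{thm:char}.
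\end{proof}

A satisfiable LFD-formula has a countable model, by the first-order translation of \cite{BvB} and the L\"owenheim--Skolem theorem, and any countable team can be weighted. So Corollary~\ref{cor:fmp} contains Koudijs' theorem.

We turn to exact sizes. For a counting type model $\MM$, put
\[Z(\MM)=\{|v|:v\text{ is a unit at the root}\}.\]
This is a coset of a subgroup of $\ZZ$. If the root is a type, then all variables are constant and every model realising $\MM$ has size $1$.

\begin{theorem}[\textbf{Spectra}]\label{thm:spec}
Let $\MM$ be a counting type model whose root is not a type. For all sufficiently large $n$, the family $\MM$ is realised by a model of size $n$ iff $n\in Z(\MM)$. Consequently, from a formula of $\LFDc$ one can compute in exponential time a finite union of arithmetic progressions that differs from the set of sizes of its finite models in only finitely many elements.
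\end{theorem}
\begin{proof}
Necessity is Theorem~\ref{thm:char}(i). For sufficiency, fix a model $\mathbb{M}_0$ given by Theorem~\ref{thm:char}(ii), say of size $n_0$, and put $m=qn_0$. Each residue class modulo $m$ that meets $Z(\MM)$ contains the size of some model $\mathbb{M}$ given by Theorem~\ref{thm:char}(ii). It suffices to increase the size of $\mathbb{M}$ by $jm$, for any $j\geq1$.

Let $C=\var(c_0)\neq V$. The variables in $C$ are constant in both models. Take $\mathbb{M}$ and $jq$ copies of $\mathbb{M}_0$, renamed so that they share the values of these variables and no other elements. Form the union of the structures and of the teams. It has the required size. We check by induction on formulas in $\Psi$ that types are unchanged.

An atom $P\mathbf{x}$ could only be affected if all its variables lie in $C$, and then all the summands agree on it. If $X\not\subseteq C$, then the $=_X$-classes are unchanged. Suppose that $X\subseteq C$, so that the $=_X$-class is the whole team. Then $D_Xy$ holds iff $y\in C$, as before. The value of a row term is the sum of its values in the summands, and these have a common sign. Finally, compared with $\mathbb{M}$, the value of $\#_X^Y\psi$ is unchanged if $Y\subseteq C$, and grows by a multiple of $q$ otherwise.

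For the last statement, use the final families from the proof of Theorem~\ref{thm:exp} that have a type containing the formula and whose root is not a type. Any model of size at least $2$ realises a subfamily $\mathfrak{N}$ of such a family $\MM$, and $Z(\mathfrak{N})\subseteq Z(\MM)$ by extension by zero. Each $Z(\MM)$ is found by solving linear equations over $\ZZ$.
\end{proof}

As an application, we can prescribe exact numbers inside a bisimulation class. A map $\pi$ between teams is a dependence bisimulation \cite{Kou,GP} if it respects all atoms $P\mathbf{x}$ and $D_Xy$ and maps each $[s]_X$ onto $[\pi(s)]_X$.

\begin{corollary}[\textbf{Prescribed Fibres}]
Let $(M,A)$ be a finite dependence model with $|A|\geq2$, and let $a(s)$ be a positive integer for each $s\in A$. For every sufficiently large $n$, there are a finite dependence model $(M',A')$ and a dependence bisimulation $\pi:A'\to A$ with $|\pi^{-1}(s)|=n\,a(s)$ for all $s\in A$.
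\end{corollary}
\begin{proof}
For each $s\in A$, add a $k$-ary predicate, giving an atom $C_s$ that holds at $s$ only. Let $\theta$ be an LFD-sentence saying that exactly one $C_s$ holds at each assignment, and that where $C_s$ holds, all the formulas $P\mathbf{x}$ with $P\in\tau$, $D_Xy$ and $\mathbb{E}_XC_t$ have the truth values they have at $s$. In any model of $\theta$, the atoms $C_s$ define a dependence bisimulation onto $A$.

Let $\Sigma_s$ be the type of $s$ in the closure of $\theta$, together with the equations
\[a(t')\,\#_\emptyset C_t-a(t)\,\#_\emptyset C_{t'}=0\qquad(t\neq t'\in A).\]
Consider the family $\MM=\{\Sigma_s:s\in A\}$ in the correspondingly enlarged closure. Its root is not a type, as $|A|\geq2$. The constraints coming from $\theta$ have the form $\#_X\psi\bowtie0$. They hold for the counts in $(M,A)$, hence for every positive $\mu$, and those that are equations hold for every vector. The new equations are constraints of the root only, and $\mu(\Sigma_s)=a(s)$ satisfies them. As $q=1$, it follows that $\MM$ is a counting type model and that each $n\mu$ is a unit at the root. By Theorem~\ref{thm:spec}, for large $n$ there is a model of size $n\sum_sa(s)$ realising $\MM$. The equations determine its fibres.
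\end{proof}

\section{\textbf{Dichotomy}}

The comparisons of $\LFDc$ have no constant term. We now show that this restriction marks the exact boundary of decidability among Presburger quantifiers.

\begin{definition}{(\textbf{Presburger Quantifiers})}
A \emph{Presburger quantifier} is a set $Q\subseteq\NN^r$ that is first-order definable in $(\NN,+)$. It gives formulas $Q_X(\varphi_1,\dots,\varphi_r)$, true at $s$ iff the tuple of values of $\#_X\varphi_1,\dots,\#_X\varphi_r$ at $s$ belongs to $Q$. We write $\mathrm{LFD}(\mathcal{Q})$ for the extension of LFD by a set $\mathcal{Q}$ of such quantifiers. Call $Q$ \emph{scalable} if there is $q\geq1$ such that $\mathbf{a}\in Q\Leftrightarrow\lambda\mathbf{a}\in Q$ for all $\mathbf{a}\in\NN^r$ and all positive integers $\lambda\equiv1\pmod q$.
\end{definition}

For example, ``most'', ``exactly a third'' and ``an odd number'' are scalable. The quantifiers ``at least two'' and ``exactly one more $\varphi$ than $\psi$'' are not.

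By Presburger's quantifier elimination, $Q$ is a Boolean combination of linear congruences and inequalities $L(\mathbf{a})\geq b$, where $L$ is a homogeneous integer linear form and $b\in\ZZ$.

\begin{lemma}\label{lem:scal}
A Presburger quantifier is scalable iff it is a Boolean combination of linear congruences and homogeneous comparisons $L(\mathbf{a})\bowtie0$.
\end{lemma}
\begin{proof}
Such combinations are clearly scalable. Conversely, let $Q$ be scalable. We may assume that $q$ is a multiple of the moduli in a quantifier-free definition of $Q$. Fix $\mathbf{a}$ and let $\lambda\equiv1\pmod q$ be large. Then $\lambda\mathbf{a}$ and $\mathbf{a}$ satisfy the same congruences. Also $L(\lambda\mathbf{a})\geq b$ iff either $L(\mathbf{a})>0$, or $L(\mathbf{a})=0$ and $b\leq0$. Replacing each inequality by this condition therefore gives another definition of $Q$.
\end{proof}

We show that any quantifier that is not scalable can enforce ``exactly one''. For $\mathbf{w}\in\NN^n$ and $I\subseteq\{1,\dots,n\}$, write $\mathbf{w}(I)=\sum_{i\in I}w_i$. Call a tuple $\mathbf{w}$ of positive integers an \emph{imitation} if, for all pairwise disjoint $I_1,\dots,I_r\subseteq\{1,\dots,n\}$,
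\[(\mathbf{w}(I_1),\dots,\mathbf{w}(I_r))\in Q\quad\text{iff}\quad(|I_1|,\dots,|I_r|)\in Q.\]
The tuple $(1,\dots,1)$ is always an imitation.

\begin{lemma}\label{lem:ramsey}
If the Presburger quantifier $Q$ is not scalable, then there are $n$ and $K$ such that every imitation of length $n$ has an entry at most $K$.
\end{lemma}
\begin{proof}
Fix a quantifier-free definition of $Q$. Let $q$ be a common multiple of its moduli, and let $K$ bound the absolute values of the constants $b$. Choose $\mathbf{a}$ and a positive $\lambda\equiv1\pmod q$ such that exactly one of $\mathbf{a}$ and $\lambda\mathbf{a}$ lies in $Q$. Then $h=a_1+\dots+a_r$ is positive.

Suppose that $\mathbf{w}$ is an imitation of length $n$ with all entries greater than $K$. Cut each $h$-element set $J$ of indices, in increasing order, into pieces $I_1,\dots,I_r$ of sizes $a_1,\dots,a_r$. Put $\mathbf{y}(J)=(\mathbf{w}(I_1),\dots,\mathbf{w}(I_r))$. Colour $J$ by the residue of $\mathbf{y}(J)$ modulo $q$ and, for each form $L$ in the definition, by the value $L(\mathbf{y}(J))$ clipped to the interval $[-K-1,K+1]$. The number of colours depends only on $Q$. By Ramsey's theorem, if $n$ is large enough in terms of $Q$, there is a set $H$ of $(\lambda+2)h$ indices whose $h$-element subsets all have the same colour.

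We claim that for each $L$, the values $L(\mathbf{y}(J))$ with $J\subseteq H$ are all above $K$, all below $-K$, or all zero. Otherwise they all equal some $b$ with $0<|b|\leq K$. For $J=\{j_1<\dots<j_h\}$ we have $L(\mathbf{y}(J))=\sum_ic_iw_{j_i}$, with integers $c_i$ independent of $J$, and some $c_i$ is nonzero. Let $H'$ be $H$ without its first $h$ and last $h$ elements. Fix $j_1,\dots,j_{i-1}$ below $H'$ and $j_{i+1},\dots,j_h$ above $H'$, and let $j_i$ range over $H'$. This shows that $\mathbf{w}$ is constant on $H'$. Taking $J\subseteq H'$ shows that $b$ is a multiple of this constant, which exceeds $K$. This contradiction proves the claim.

Take disjoint $h$-element sets $J_1,\dots,J_\lambda\subseteq H$, and let $\mathbf{y}=\sum_i\mathbf{y}(J_i)$. By the claim, $\mathbf{y}$ and $\mathbf{y}(J_1)$ satisfy the same inequalities of the definition. They are also congruent modulo $q$. So $\mathbf{y}\in Q$ iff $\mathbf{y}(J_1)\in Q$. Since $\mathbf{w}$ is an imitation, this says that $\lambda\mathbf{a}\in Q$ iff $\mathbf{a}\in Q$, a contradiction.
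\end{proof}

\begin{lemma}\label{lem:one}
If the Presburger quantifier $Q$ is not scalable, then there are positive integers $n_1,\dots,n_l$ and a scheme $\mathrm{One}_X(\theta_0,\dots,\theta_l)$ of $\mathrm{LFD}(\{Q\})$, without dependence atoms, such that in every finite model:
\begin{itemize}
\item[(i)] if it holds at $s$, then exactly one member of $[s]_X$ satisfies $\theta_0$;
\item[(ii)] it holds at $s$ if $\theta_0,\dots,\theta_l$ define disjoint subsets of $[s]_X$ of sizes $1,n_1,\dots,n_l$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $n$ and $K$ from Lemma~\ref{lem:ramsey}. Consider the positive $n$-tuples that lie coordinatewise below some imitation. They include $(1,\dots,1)$ but not $(K+1,\dots,K+1)$. So there are such a tuple $\mathbf{u}$ and an index $j$ such that increasing $u_j$ by one leaves this set. In other words, imitations $\mathbf{w}\geq\mathbf{u}$ exist, and all of them have $w_j=u_j$.

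Use formulas $\theta_{i,\kappa}$ for $1\leq i\leq n$ and $1\leq\kappa\leq u_i$, with $\theta_{j,1}$ in the role of $\theta_0$. The scheme says that they define disjoint nonempty subsets of $[s]_X$, and that the numbers $w_i=\#_X\bigvee_\kappa\theta_{i,\kappa}$ form an imitation. The latter is a finite conjunction of $Q_X$-formulas and their negations. If the scheme holds, then $\mathbf{w}\geq\mathbf{u}$. So $w_j=u_j$, and each $\theta_{j,\kappa}$ holds exactly once. For (ii), fix an imitation $\mathbf{w}\geq\mathbf{u}$ and split each $w_i$ into $u_i$ positive summands.
\end{proof}

As in \cite{Gra}, uniqueness lets us describe a grid. We use the theorem of Gurevich and Koryakov \cite{GK}: it is undecidable whether a finite set of Wang tiles admits a doubly periodic tiling of $\ZZ^2$.

\begin{theorem}[\textbf{Dichotomy}]\label{thm:dich}
Let $\mathcal{Q}$ be a finite set of Presburger quantifiers. If all of them are scalable, then finite satisfiability for $\mathrm{LFD}(\mathcal{Q})$ is \textsc{ExpTime}-complete. Otherwise it is undecidable, even for three variables and without dependence atoms.
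\end{theorem}
\begin{proof}
In the first case, Lemma~\ref{lem:scal} gives a translation into $\LFDc$, of polynomial size when subformulas are shared. The upper bound follows from Theorem~\ref{thm:exp}, and the lower bound holds for LFD itself.

In the second case, let $V=\{x,y,z\}$. We think of assignments as the triangles of the equilateral tiling of the plane, whose reflection group is
\[\Gamma=\langle r_x,r_y,r_z\mid r_v^2=1,\ (r_ur_v)^3=1\text{ for }u\neq v\rangle.\]
We need the following standard facts about this affine Weyl group \cite[Chapter~4]{Hum}. Sending $r_v$ to the transposition that fixes $v$ defines a homomorphism $\rho:\Gamma\to\mathrm{Sym}(V)$. Its kernel $\Lambda$ is free abelian on two generators $\gamma_1,\gamma_2$. Each subgroup $\Gamma_v=\langle r_u:u\neq v\rangle$ is mapped bijectively onto $\mathrm{Sym}(V)$, and $\Gamma_x\cap\Gamma_y\cap\Gamma_z=\{1\}$.

All predicates below are ternary and are applied to $xyz$. Take a \emph{colour} $C_\sigma$ for each $\sigma\in\mathrm{Sym}(V)$, and put
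\[\langle r_v\rangle\psi=\bigvee_\sigma\bigl(C_\sigma\wedge\mathbb{E}_{V\setminus\{v\}}(C_{\sigma\rho(r_v)}\wedge\psi)\bigr).\]
Define $\langle\gamma_i\rangle$ by composing these modalities along a fixed word for $\gamma_i$. Given a set of tiles, take a predicate for each tile. Let $\varphi$ say that some assignment has colour $C_1$ and that the following hold everywhere:
\begin{itemize}
\item[(a)] at most one colour holds, and every coloured assignment satisfies $\langle r_v\rangle\top$ for all $v$;
\item[(b)] every coloured assignment satisfies $\mathrm{One}_v(C_\sigma,E_{v,\sigma,1},\dots,E_{v,\sigma,l})$ for all $v$ and $\sigma$, where the $E_{v,\sigma,i}$ are new predicates;
\item[(c)] an assignment of colour $C_1$ carries exactly one tile $T$ and satisfies $\langle\gamma_1\rangle R_T\wedge\langle\gamma_2\rangle N_T$, where $R_T$ and $N_T$ are the disjunctions of the tiles allowed to the right of $T$ and above $T$.
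\end{itemize}

Suppose that $\varphi$ has a finite model. By (b), a coloured assignment is determined by its colour together with its value on any one variable. So for $s$ of colour $C_\sigma$, there is exactly one assignment $sr_v$ of colour $C_{\sigma\rho(r_v)}$ that agrees with $s$ outside $v$. Each of the words $r_v^2$ and $(r_ur_v)^3$ preserves the colour and the value of some variable, and hence acts trivially. Thus $\Gamma$ acts on the right on the coloured assignments, and $\Lambda$ acts on those of colour $C_1$. Fix such an $s$. By (c), placing the tile of $s\gamma_1^i\gamma_2^j$ at $(i,j)$ gives a tiling. It is doubly periodic, because the stabiliser of $s$ has finite index in $\Lambda$.

Conversely, take a doubly periodic tiling, viewed as a function on $\Lambda$. Choose $m$ such that the tiling is invariant under the subgroup $\Lambda^m$ of $m$th powers, which is normal in $\Gamma$. The groups $\Gamma_v$ are finite. So after replacing $m$ by a large multiple, their images $\bar\Gamma_v$ in $\bar\Gamma=\Gamma/\Lambda^m$ still have trivial common intersection.

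For $g\in\bar\Gamma$, put $s_g(v)=(v,g\bar\Gamma_v)$. These assignments are distinct. Give $s_g$ the colour $C_{\rho(g)}$ and, if $\rho(g)=1$, the tile at $g$. Each $=_v$-class contains exactly one assignment of each colour, and $s_{gr_v}$ agrees with $s_g$ outside $v$. So (a) and (c) hold. Finally, for all $v$, $\sigma$ and $i$, add to each of these $=_v$-classes $n_i$ new assignments that satisfy only $E_{v,\sigma,i}$ and have fresh values on the other two variables. By Lemma~\ref{lem:one}(ii), this secures (b). It does not affect (a) or (c), so we have a finite model of $\varphi$.
\end{proof}

The other restriction in $\LFDc$ is that distinct values may only be counted in congruences. It cannot be dropped either.

\begin{proposition}
Finite satisfiability is undecidable for LFD in three variables extended by equations $\#_\emptyset^Y\psi=\#_\emptyset^Y\chi$.
\end{proposition}
\begin{proof}
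In the previous proof, replace (b) by the following sentences, for each $v$ and $\sigma$, with a new predicate $E=E_{v,\sigma}$:
\[\mathbb{D}_\emptyset\Bigl(E\to\bigwedge_{u\in V}D_vu\Bigr),\qquad\#_\emptyset C_\sigma=\#_\emptyset E,\qquad\#_\emptyset^v\,\mathbb{E}_vC_\sigma=\#_\emptyset^v\,\mathbb{E}_vE.\]
By the first sentence, $v$ takes distinct values on distinct $E$-assignments. By the other two, the same is then true of the $C_\sigma$-assignments. This is the only consequence of (b) that was used. For the converse, add to the assignments $s_g$ as many $E$-assignments as there are $C_\sigma$-assignments, all with fresh values.
\end{proof}

\section{Conclusion}

We have characterised the families of types, with prescribed proportions and congruences, that occur in finite teams. The proof has two parts: a gluing construction that realises the numbers in a relational model, and a $p$-group cover that turns this model into a team with the same local dependencies. The characterisation strengthens the finite model property of LFD, gives an optimal decision procedure, and determines all sufficiently large team sizes. Among Presburger quantifiers on numbers of assignments, the scalable ones are exactly those that keep finite satisfiability decidable. We have not estimated the threshold in Theorem~\ref{thm:spec}, and the dichotomy does not cover quantifiers outside Presburger arithmetic.

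\end{document}
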